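# Inferring a Tree from k Partial Walks: The Optimal Trade-off between Time and Accuracy under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest edge-colored tree on which one given string of colors can be walked is computable in nearly linear time. For an unbounded number of strings the problem is NP-complete. We determine its time exponent for every fixed number $k\ge2$ of strings of total length $n$, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms. For all $0\le\beta<1$ and $\delta>0$, we show under this hypothesis that the size of the smallest tree cannot be estimated within $n^\beta$ edges in $O(n^{k-\beta-\delta})$ time, even with three colors. The exponent is optimal for every $k$ and $\beta$: over any alphabet, we find a smallest tree in $O(n^k)$ time, and a tree at most $1+\varepsilon$ times as large in $\tilde O(n^{k-1}/\varepsilon)$ randomized time.

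## 1. Introduction

Aslam and Rivest [4] began the study of recovering a smallest graph from the edge-colors seen along a walk. Their algorithm for linear chains was accelerated by Raghavan [16] and by Narisada et al. [15]. Maruyama [11] turned to trees. He solved the problem for one walk in $O(n\log n)$ time, and proved it NP-complete for a set of partial walks, that is, walks which need not cover the tree. Maruyama and Miyano [13] improved these results to linear time and to NP-completeness with three colors. They also proved hardness for one walk when the degree is bounded [12].

For trees of unrestricted degree, the hardness proofs use an unbounded number of partial walks. They do not exclude a linear time algorithm for two walks, or for any fixed number $k$. The related shortest superstring problem, for example, takes only $2^kn^{O(1)}$ time. For trees, trying all ways of gluing the walks takes about $n^{2k-1}$ time. We know of no better bound for general fixed $k$, and of no lower bound.

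This paper shows how far the algorithm for one walk extends. Under SETH, the exponent is exactly $k$, and tolerating $n^\beta$ superfluous edges, where $0\le\beta<1$, lowers it to exactly $k-\beta$. The lower bound uses three colors, while two colors are easy. For $k\ge3$ we also show, under SETH, that no approximation scheme runs in $2^{o(1/\varepsilon)}n^{k-1-\delta}$ time. Under the stronger hypothesis Gap-SETH, this holds with any dependence on $\varepsilon$.

The closest lower bounds we know are the quadratic bound of Abboud et al. [1] for the largest common subtree of two rooted trees, and the bound $n^{k-o(1)}$ of Abboud, Backurs and Vassilevska Williams [2] for the longest common subsequence of $k$ strings. Both concern exact solutions. Like them, we follow Williams [18] in making one gadget for each partial assignment of a formula. To tolerate large errors, we store further variables in the *displacements* between periodic gadgets, so that a violated clause is paid for along their whole length. The known tools used in our algorithms are credited where they appear.

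Section 2 fixes the notation and the hypotheses. Section 3 proves the lower bounds, and Section 4 gives the matching algorithms. Section 5 lists the remaining questions.

## 2. Preliminaries

We use the terminology of [11]. Graphs are undirected and have edge-colors from an alphabet $\Sigma$. A *partial walk* is a path that may repeat vertices and edges, and its *scene* is its sequence of colors. A *walk* is a partial walk using every edge. A tree *realizes* $R=\{x_1,\dots,x_k\}\subseteq\Sigma^+$ if each $x_i$ is the scene of a partial walk on it. We write $|t|$ for the number of edges of $t$, $opt(R)$ for the least size of a tree realizing $R$, and $n=\sum|x_i|$.

Our model is the word RAM. Hidden constants may depend on $k$, and $\tilde O$ also hides powers of $\log n$. "With high probability" means with probability at least $1-n^{-C}$ for any prescribed constant $C$.

Let $F$ be the group generated by $\Sigma$ with the relations $aa=1$ for $a\in\Sigma$. Its elements are the strings without two equal consecutive letters. Let $\mathcal T$ be the tree on $F$ in which $g$ and $ga$ are joined by an edge of color $a$. Left multiplications, called *translations*, are color-preserving automorphisms of $\mathcal T$. A string $x$ read from the vertex $1$ traces a subtree $t(x)$ of $\mathcal T$. This is the undirected form of Munn's tree [14], and it is the output of Algorithm 1 of [11]. Every finite subtree $t$ containing $1$ is $t(x)$ for the scene $x$ of a depth-first tour, which has length $2|t|$.

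**Proposition 1** (Maruyama [11]). *The smallest tree allowing a walk with scene $x$ is $t(x)$. It is computable in $O(|x|\log|x|)$ time.*

Put $t_i=t(x_i)$. A *placement* is a choice of translates $T_i=g_it_i$. Its *size* is $|T_1\cup\dots\cup T_k|$.

**Lemma 1.** *The least size of a placement is $opt(R)$.*

*Proof.* The union of a placement is a forest. Identifying one vertex from each component gives a tree of the same size realizing $R$. Conversely, root a tree realizing $R$, and map each vertex to the product in $F$ of the colors on its path from the root. This maps edges to edges of the same color. The image of the $i$th partial walk is therefore a translate of $t_i$, and the whole image has no more edges than the tree. □

With two colors, each $t_i$ is an alternating linear chain, and such a chain contains every shorter one. The optimum is then $\max|t_i|$ if the longest chains are all isomorphic, and one more otherwise. This case takes linear time.

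Formulas below have $\nu$ variables and $m=\nu^{O(1)}$ clauses. In the hypotheses and the lower bounds, algorithms may be randomized with bounded error.

**SETH** (cf. [8]). For every $\eta>0$ there is $q$ such that satisfiability of $q$-CNF formulas cannot be decided in $O(2^{(1-\eta)\nu})$ time.

**Gap-SETH** (cf. [3]). For every $\eta>0$ there are $q$ and $\gamma>0$ such that satisfiable $q$-CNF formulas cannot be distinguished in that time from those in which every assignment violates at least $\gamma m$ clauses.

**Proposition 2** (Impagliazzo, Paturi and Zane [8]). *For fixed $q$ and $\eta>0$, a $q$-CNF formula can be rewritten in $2^{\eta\nu}\nu^{O(1)}$ time as a disjunction of at most $2^{\eta\nu}$ $q$-CNF formulas on the same variables, each with $O(\nu)$ clauses.*

## 3. Smallest Tree from k Partial Walks: Lower Bounds

**Example 1.** The smallest tree realizing `ab`, `bc` and `ca` is a star with three edges. Once two pairs of these walks are overlapped, the third pair overlaps too. Thus the overlaps cannot be chosen independently.

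**Definition.** Let $k$ be a fixed integer.

**$k$-STPW** (Smallest Tree from $k$ Partial Walks)
INSTANCE: An alphabet $\Sigma$ and a list $R$ of $k$ strings from $\Sigma^+$.
PROBLEM: Find a tree of size $opt(R)$ realizing $R$.

Our main results are the following two theorems. Both hold for $\Sigma=\{a,b,c\}$.

**Theorem 1.** *Let $k\ge2$, $0\le\beta<1$ and $\delta>0$. Under SETH, no algorithm estimates the optimum of $k$-STPW within additive error $n^\beta$ in $O(n^{k-\beta-\delta})$ time.*

**Theorem 2.** *Let $k\ge3$ and $\delta>0$.*

(1) *Under SETH, no approximation scheme for $k$-STPW achieves ratio $1+\varepsilon$ in $2^{o(1/\varepsilon)}n^{k-1-\delta}$ time.*

(2) *Under Gap-SETH, there is a constant $\varepsilon>0$ such that ratio $1+\varepsilon$ cannot be achieved in $O(n^{k-1-\delta})$ time.*

### 3.1. Constructing Walks from a Formula

Fix positive integers $q$ and $w$; constants in this section may depend on them. Let $\varphi$ be a $q$-CNF formula with $m\ge1$ clauses, and let $\sigma$ be the largest number of clauses satisfied by an assignment. After adding unused variables if necessary, divide the variables into

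- $k$ *choice groups*, each with $\nu_1\ge0$ variables, and
- $k-1$ *shift groups*, each with $r\ge1$ blocks of $w$ variables, numbered $0,\dots,r-1$.

The numbers $\nu_1$ and $r$ are chosen in Section 3.3. We identify an assignment to a block with an integer in $[0,2^w)$.

Put $B=2^{w+1}$ and $N=B^r$, and write $y[j]=\lfloor y/B^j\rfloor\bmod B$. Given assignments $\alpha_1,\dots,\alpha_k$ to the choice groups and integers $y_1,\dots,y_k\ge0$, define a full assignment $A(\alpha,y)$. It agrees with each $\alpha_i$, and gives block $j$ of shift group $i$ the value

$$\left\lfloor\frac{(y_i[j]-y_k[j])\bmod B}{2}\right\rfloor .$$

**Lemma 2.** *For every assignment $A$ there are $\alpha$ and integers $s_1,\dots,s_k\in[0,N)$ such that $A(\alpha,(x+s_1,\dots,x+s_k))=A$ for all integers $x\ge0$.*

*Proof.* Take $\alpha$ from $A$ and put $s_k=0$. For $i<k$, let $s_i[j]$ be twice the value of block $j$ of shift group $i$. Modulo $B$, the difference $(x+s_i)[j]-x[j]$ is $s_i[j]$ plus a carry of $0$ or $1$. This sum is less than $B$, and halving and rounding down removes the carry. □

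For a clause $C$, the *view* of a pair $(\alpha_i,y_i)$ consists of a bit telling whether $\alpha_i$ satisfies $C$, and of the digits $y_i[j]$ for which $C$ has a variable in block $j$ of some shift group. There are at most $2B^q$ possible views for $C$. The $k$ views together determine whether $A(\alpha,y)$ satisfies $C$.

Let $\Omega$ be the set of all tuples $(C,\omega_1,\dots,\omega_k)$ whose bits and digits indicate that $C$ is satisfied. Put $d=|\Omega|$, so that $m\le d=O(m)$. Let $U$ be the disjoint union of $\Omega$ and sets $U_1,\dots,U_k$ of size $2d$ each.

Define $Y_i(\alpha_i,y_i)\subseteq U$ as follows. Take all tuples of $\Omega$ in which $\omega_i$ is the view of $(\alpha_i,y_i)$, and add elements of $U_i$ until there are exactly $2d$ elements. Then:

(Y1) Two such sets with different indices $i$ share at most $d$ elements.

(Y2) $\left|\bigcap_{i=1}^kY_i(\alpha_i,y_i)\right|$ is the number of clauses satisfied by $A(\alpha,y)$.

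We now turn these sets into subtrees of $\mathcal T$. Identify $U$ with $\{1,\dots,|U|\}$ and put

$$K=3|U|+1,\qquad G=K-2d,\qquad \lambda=2K+10k+2,$$
$$P=(2k+1)k\lambda,\qquad M=16kPN,\qquad H=M(G+2).$$

Note that $2d\le G\le M$, and that $K$ and $P$ are $O(m)$.

**Teeth.** The *full tooth* is the path from $1$ labeled $c(ab)^{|U|}$, with a pendant edge of color $c$ at the vertex $c(ab)^j$ for each $j\in U$. It has $K$ edges. The *tooth of $Y$* is obtained by deleting the pendant edges with $j\in Y$. All teeth we use have $G$ edges. The union of the teeth of several sets has $K$ edges minus the size of the intersection of the sets.

**Combs.** The *comb* for $(i,\alpha_i)$ has a *spine*, the path from $1$ labeled $(ab)^M$. For $0\le y<M$, it carries the tooth of $Y_i(\alpha_i,y)$, translated to start at $(ab)^y$. Each comb has $H$ edges.

**Trees.** To form $t_i$, put its $2^{\nu_1}$ combs in a row. Join the end of each spine to the start of the next by a *connector*, a path labeled $(c(ab)^i)^{k\lambda}$. A connector has at most $P$ edges.

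No two adjacent edges of $t_i$ have the same color, so $t_i$ is a subtree of $\mathcal T$. Let $x_i$ be the scene of its depth-first tour. The resulting instance $R$ satisfies

$$n=O(2^{\nu_1}Nm^2) \tag{1}$$

and is constructed in $n\cdot\nu^{O(1)}$ time.

### 3.2. Overlapping the Combs

**Lemma 3.** *Take arbitrary translates of $h\ge2$ combs, from $h$ different trees $t_i$. Their union has at least $H+dM$ edges. If $h=k$, it has at least $H+(2d-\sigma)M$ edges.*

*Proof.* Put $e=d$ if $h<k$, and $e=2d-\sigma$ if $h=k$. Then $d\le e\le G$, and it suffices to prove the bound $H+eM$.

The *axis* of a comb translated by $g$ is the two-way infinite path through $g$ with colors $a,b$. Two axes are equal or disjoint. Call combs translated by $g$ and $g'$ *parallel* if $g^{-1}g'$ is an integer power of $ab$.

Suppose first that two of the combs are not parallel. We show that they share at most $2M$ edges, so that their union alone has at least $2H-2M=H+GM$ edges.

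If their axes are equal, then $g^{-1}g'$ has odd length. Their teeth start at different vertices of the axis, so only spine edges are shared. If the axes are disjoint, delete the edges of the first axis from $\mathcal T$, and let $X$ be the component containing the second axis. Define $X'$ with the roles exchanged. Every edge of $\mathcal T$ lies in $X$ or $X'$. The edges of the first comb in $X$ belong to one tooth, and so do those of the second comb in $X'$. Hence at most $2G\le2M$ edges are shared.

Suppose now that all the combs are parallel. Each has teeth at $M$ consecutive positions of the common axis. Let $M-f$ positions be common to all $h$ combs. The two extreme combs occupy at least $2f$ further positions. By (Y1) and (Y2), the teeth at a common position have a union of at least $G+e$ edges. The whole union therefore has at least

$$2M+(M-f)(G+e)+2fG=H+eM+f(G-e)\ge H+eM$$

edges. □

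**Lemma 4.** *Put $Z=\sum_i|t_i|-(k-1)H+2dM$. Then*
$$|opt(R)-(Z-\sigma M)|\le M/4 .$$

*Proof.* For the upper bound, apply Lemma 2 to an assignment satisfying $\sigma$ clauses. Place $t_i$ so that the spine of its comb for $\alpha_i$ starts at $(ab)^{-s_i}$. At each vertex $(ab)^x$ with $0\le x<M-N$, these $k$ combs have teeth whose union has $K-\sigma$ edges. They have teeth at no more than $2N$ other positions, and their spines cover at most $2(M+N)$ edges. Their union thus has at most

$$M(K-\sigma)+2NK+2(M+N)\le H+(2d-\sigma)M+M/4$$

edges. Adding the other $\sum|t_i|-kH$ edges proves the upper bound.

For the lower bound, consider any placement $T_1,\dots,T_k$.

**Claim.** Every connector of $T_i$ has an edge lying in no other $T_j$.

*Proof.* The intersection of the connector with $T_j$, if nonempty, is a path $\pi$. Consecutive letters $c$ are separated by $2i$ letters in a connector of $T_i$, and by $2j$ letters in one of $T_j$. A path common to two such connectors therefore contains at most one $c$, and has at most $4k+1$ edges.

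In particular, $\pi$ contains no whole connector of $T_j$. So it uses edges of at most two connectors and one comb of $T_j$. In that comb it enters at most two teeth. It uses at most $2k$ spine edges, since the spine contains no $c$. Thus
$$|\pi|\le2(4k+1)+2K+2k=\lambda.$$
The connector has more than $(k-1)\lambda$ edges, which proves the claim.

Delete one such edge from every connector. Each $T_i$ breaks into $2^{\nu_1}$ *pieces*, each a comb with at most $2P$ further edges. Two pieces of one $T_i$ lie in different components of the remaining union, because the path between them in $\mathcal T$ uses a deleted edge.

There are $k2^{\nu_1}$ pieces. We deleted $k(2^{\nu_1}-1)$ distinct edges from a forest, so there are at least $k2^{\nu_1}-(k-1)$ components. Let $h_1,\dots,h_p$ be the numbers of pieces in those components that have more than one. It follows that
$$\sum_l(h_l-1)\le k-1,\qquad \sum_l h_l\le2k.$$

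Let $H+E_l$ be the size of the union of the combs in the $l$th of these components. Deleted edges and isolated pieces are not shared, so

$$\sum_i|t_i|-\Big|\bigcup_iT_i\Big|\le4kP+\sum_{l=1}^p\big((h_l-1)H-E_l\big). \tag{2}$$

We bound the last sum by Lemma 3.

- If $\sum(h_l-1)\le k-2$, it is at most $(k-2)H\le(k-1)H-2dM$.
- If $p\ge2$, it is at most $(k-1)H-2dM$, since each $E_l\ge dM$.
- Otherwise $p=1$ and $h_1=k$, and it is at most $(k-1)H-(2d-\sigma)M$.

The last bound is the largest. Since $4kP\le M/4$, inequality (2) shows that the placement has size at least $Z-\sigma M-M/4$. Lemma 1 completes the proof. □

### 3.3. Proofs of the Theorems

By Lemma 4, an estimate of $opt(R)$ with error less than $M/4$ determines $\sigma$, and hence whether $\varphi$ is satisfiable.

*Proof of Theorem 1.* Suppose the algorithm exists. Decreasing $\delta$, we may assume $k-\beta-\delta>1$. Choose a rational $\theta$ with $\beta<\theta<\min(1,\beta+\delta)$. Then choose $w$ so large that

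$$(1+1/w)\beta<\theta,\qquad \tau:=\frac{(1+1/w)(k-\beta-\delta)}{k-\theta}<1 .$$

Given a $q$-CNF formula on $\nu$ variables, put
$$\ell=\frac{\nu}{k-\theta},\qquad \nu_1=\lceil(1-\theta)\ell\rceil,\qquad r=\lceil\theta\ell/w\rceil.$$
The groups have room for $k\nu_1+(k-1)rw\ge\nu$ variables. We have $M\ge N\ge2^{\theta\ell}$, while (1) gives $n=O(2^{(1+1/w)\ell}m^2)$. Hence $n^\beta<M/4$ for large $\nu$.

The algorithm therefore decides satisfiability in $2^{\tau\nu}\nu^{O(1)}$ time. As $\tau$ does not depend on $q$, this contradicts SETH. □

*Proof of Theorem 2.* We may assume $\delta<1$. Choose $w$ with
$$\tau:=(1+1/w)\frac{k-1-\delta}{k-1}<1.$$
Put $\nu_1=0$ and $r=\lceil\nu/((k-1)w)\rceil$. Then $n^{k-1-\delta}\le2^{\tau\nu}\nu^{O(1)}$. Each $t_i$ is one comb, so $opt(R)\le kH\le C_0mM$ for a constant $C_0$.

(1) Apply Proposition 2 with $\eta=(1-\tau)/2$. Each resulting formula has $m=O(\nu)$, so some $\varepsilon=\Theta(1/\nu)$ gives error less than $M/4$. The total time is $2^{(\eta+\tau+o(1))\nu}$ for every $q$, contradicting SETH.

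(2) Take $q$ and $\gamma$ from Gap-SETH for $\eta=(1-\tau)/2$. If $\varphi$ is satisfiable, then $opt(R)\le Z-mM+M/4$. If $m-\sigma\ge\gamma m$, then $opt(R)$ exceeds this threshold by at least $(m-\sigma)M-M/2$. This is at least $\gamma mM/2$, because $m-\sigma\ge1$. Ratio $1+\gamma/(4C_0)$ distinguishes the two cases. □

## 4. Smallest Tree from k Partial Walks: Algorithms

**Theorem 3.** *Let $k\ge2$ be fixed, and let the alphabet be arbitrary.*

(1) *$k$-STPW is solvable deterministically in $O(n^k)$ time.*

(2) *Given $0<\varepsilon\le1$, a tree of size at most $(1+\varepsilon)\,opt(R)$ realizing $R$ can be found with high probability in $\tilde O(n^{k-1}/\varepsilon)$ time.*

Since $opt(R)\le n$, the choice $\varepsilon=n^{\beta-1}$ gives additive error $n^\beta$ in $\tilde O(n^{k-\beta})$ time. Thus the exponents in Theorems 1 and 2 cannot be raised.

We first compute the trees $t_i$, rename the colors as integers in $[1,n]$, and sort the edges by color. Put $\mu=\max|t_i|$, so that $\mu\le opt(R)$. Every placement we return is specified by $k-1$ identifications of vertices that join the $t_i$ into one tree. Its union is obtained by applying Proposition 1 to a tour of that tree. These steps take $O(n\log n)$ time.

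### 4.1. Inferring the Smallest Tree

For a nonempty set $I$ of indices, let $\Pi_I$ be the graph on $\prod_{i\in I}V(t_i)$ in which $(v_i)$ is joined to $(v_ia)$, for each color $a$, whenever both tuples are vertices. The component of $v$ consists of the tuples $(v_iz)$ with $z\in\bigcap_{i\in I}v_i^{-1}t_i$, and is isomorphic to this intersection. Let $\kappa(v)$ be its number of edges.

We generate the edges of $\Pi_I$ by choosing a directed edge of the same color from each tree. So the graph, its components and $\kappa$ are computable in $O(\mu^{|I|})$ time.

The next lemma uses the elimination order of subtrees of a tree, familiar from the theory of chordal graphs [7]. Its case $h=k$ proves Theorem 3 (1).

**Lemma 5.** *Let $1\le h\le k$. In $O(\mu^h)$ time one can find a placement whose size is at most that of every placement in which each vertex belongs to at most $h$ trees.*

*Proof.* A *scheme* is a renumbering of the trees together with sets $S_j$ such that $j\in S_j\subseteq\{1,\dots,j\}$ and $|S_j|\le h$. If $S_j'=S_j\setminus\{j\}$ is nonempty, we put $p(j)=\max S_j'$ and require $S_j'\subseteq S_{p(j)}$.

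A *labeling* chooses vertices $v^j\in\Pi_{S_j}$ such that, whenever $S_j'\ne\emptyset$, the restrictions of $v^j$ and $v^{p(j)}$ to $S_j'$ lie in one component of $\Pi_{S_j'}$. Its *cost* is $\sum_jc_j(v^j)$, where

$$c_j(v)=\sum_{I:\ j\in I\subseteq S_j}(-1)^{|I|-1}\kappa(v|_I).$$

Every labeling gives a placement of size at most its cost. To see this, we construct $g_j$ and $z_j$ inductively so that $g_iv_i^j=z_j$ for all $i\in S_j$. If $S_j'=\emptyset$, take $g_j=1$ and $z_j=v_j^j$. Otherwise there is $z\in F$ with $v_i^j=v_i^{p(j)}z$ for all $i\in S_j'$. Take $z_j=z_{p(j)}z$ and $g_j=z_j(v_j^j)^{-1}$. By inclusion–exclusion, $c_j(v^j)$ counts the edges of $T_j$ lying in no $T_i$ with $i\in S_j'$. Every edge of the union is counted at least once.

Conversely, take a placement in which each vertex belongs to at most $h$ trees. Root $\mathcal T$ at $1$, let $z_j$ be the highest vertex of $T_j$, and number the trees by nondecreasing depth of $z_j$. If $i\le j$ and $T_i$ meets $T_j$, then $z_j\in T_i$. Put
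$$S_j=\{i\le j: z_j\in T_i\},\qquad v_i^j=g_i^{-1}z_j.$$
For $i\in S_j'$, the tree $T_i$ meets $T_{p(j)}$ at $z_j$. It therefore contains $z_{p(j)}$ and the path from $z_{p(j)}$ to $z_j$. So we have a scheme and a labeling. Since $S_j'$ lists all earlier trees meeting $T_j$, the cost equals the size.

It remains to minimize the cost for each of the constantly many schemes. For $j=k,\dots,1$, compute

$$C_j(v)=c_j(v)+\sum_{l:\ p(l)=j}\min_{v'}C_l(v'),$$

where $v'$ ranges over the vertices of $\Pi_{S_l}$ compatible with $v$. Each minimum depends only on a component of $\Pi_{S_l'}$, so all these minima are tabulated in one pass over $C_l$. The least cost is the sum of $\min C_j$ over the indices with $S_j'=\emptyset$. Every table has $O(\mu^h)$ entries, and a best labeling is recovered by backtracking. □

### 4.2. Estimating the Overlap of Two Trees

We compare elements of $F$ by the method of Lipton and Zalcstein [10].

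**Lemma 6.** *After $\tilde O(n)$ randomized preprocessing, the following holds with high probability. Products of $O(1)$ vertices of the $t_i$ and their inverses can be tested for equality, and looked up in any $t_i$, in $\tilde O(1)$ time.*

*Proof.* Represent the color $j$ by the matrix
$$\begin{pmatrix}3j&1-9j^2\\1&-3j\end{pmatrix},$$
whose square is the identity. It acts as $z\mapsto3j+1/(z-3j)$. This map sends $\infty$, and each interval $(3l-1,3l+1)$ with $l\ne j$, into $(3j-1,3j+1)$. Hence every element of $F$ other than $1$ moves $\infty$, and the representation is faithful.

There are polynomially many products to consider, and their entries have $O(n\log n)$ bits. With high probability, distinct products remain distinct modulo a random prime of $O(\log n)$ bits. We store the reduced matrices of the vertices of each $t_i$ in a sorted list. □

In particular, if one end of a path in $T_i$ lies in $T_j$, binary search finds where the path leaves $T_j$ in $\tilde O(1)$ time.

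The next lemma combines heavy paths [17] with convolution. Its first claim uses random shifts in the manner of Cole and Hariharan [5], and is close to the approximation of Hamming distances by Kopelowitz and Porat [9].

**Lemma 7.** *Let $W\ge1$ be an integer. Let $s$ and $t$ be subtrees of trees among $t_1,\dots,t_k$, with $n_1\ge W$ and $n_2\ge W$ vertices. After $\tilde O(n_1n_2/W)$ randomized preprocessing, with high probability every value $|u^{-1}s\cap v^{-1}t|$, for $u\in s$ and $v\in t$, can be estimated in $\tilde O(1)$ time with error $O(W\log^3n)$.*

*Proof.* Root both trees, and count each vertex among its own descendants. At each inner vertex, call one child with the most descendants *heavy* and the others *light*. Use the same names for the edges leading to them. Any path has $O(\log n)$ light edges. Number the vertices $u_1,u_2,\dots$ of $s$ and $v_1,v_2,\dots$ of $t$ so that every heavy path is numbered consecutively downward.

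Let $L(u)$ be the set of labels of downward paths from $u$, including the empty word. Let $L^\circ(u)$ consist of those that do not begin with the color of the heavy edge below $u$. Then $\sum_{u\in s}|L^\circ(u)|=\tilde O(n_1)$, and similarly for $t$. Put

$$D(u,v)=|L(u)\cap L(v)|,\qquad D^\circ(u,v)=|L^\circ(u)\cap L^\circ(v)|.$$

In both claims below, the time bounds are those of the lemma.

**Claim 1.** For any interval $J$ and integer $e$, the sums $\sum_{x\in J}D^\circ(u_x,v_{e+x})$ and $\sum_{x\in J}D^\circ(u_x,v_{e-x})$ can be estimated with error $O(W\log n)$. Terms with an index out of range are zero.

*Proof.* We treat the first sum; for the second, reverse the numbering of $t$. Let $\mathcal A$ list the pairs $(x,\xi)$ with $\xi\in L^\circ(u_x)$ in order of $x$. Define $\mathcal B$ likewise for $t$. Words are named by their matrices from Lemma 6. The sum counts the pairs $(x,\xi)$ in an interval of $\mathcal A$ for which $(x+e,\xi)\in\mathcal B$.

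For each $j\ge0$, cut $\mathcal A$ into consecutive *blocks* of length $2^jW$, discarding a shorter remainder. Any interval consists of $O(\log n)$ blocks and at most $2W$ further pairs, which we ignore. It suffices to tabulate, within error $W$, the count $f(e)$ for each block and all $e$.

Consider a block of length $\ell$. Since no $L^\circ(u)$ is empty, its indices $x$ take at most $\ell$ consecutive values. So all differences $y-x$ with $1\le y\le n_2$ lie in an interval $E$ of at most $\ell+n_2$ integers, and $f$ vanishes outside $E$. Put
$$Q=\ell+n_2+\lceil2\ell|\mathcal B|/W\rceil=\tilde O(\ell n_2/W).$$
Give each word $\xi$ an independent uniform value $\rho(\xi)\in\mathbb Z_Q$. One cyclic convolution counts, for all $e\in E$, the pairs of $(x,\xi)$ in the block and $(y,\xi')\in\mathcal B$ satisfying

$$(y+\rho(\xi'))-(x+\rho(\xi))\equiv e\pmod Q .$$

Those with $\xi=\xi'$ contribute exactly $f(e)$. The others contribute at most $\ell|\mathcal B|/Q\le W/2$ in expectation. By Markov's inequality, the minimum over $O(\log n)$ trials lies in $[f(e),f(e)+W]$ with high probability, simultaneously for all blocks and all $e$.

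The blocks have total length $\tilde O(n_1)$. With the fast Fourier transform, the total time is $\tilde O(n_1n_2/W)$.

**Claim 2.** Any $D(u,v)$ can be estimated with error $O(W\log^2n)$.

*Proof.* Call a vertex a *fork* if at least two of its children have more than $W$ descendants each. There are at most $n_1/W$ forks in $s$ and at most $n_2/W$ in $t$. We precompute $D(u,v)$ exactly for all pairs of forks whose heavy edges have different colors. For such a pair every common word lies in $L^\circ(u)\cup L^\circ(v)$, so $\tilde O(|L^\circ(u)|+|L^\circ(v)|)$ time suffices. These times sum to $\tilde O(n_1n_2/W)$.

Now consider a query. Write $u^+$ and $v^+$ for the heavy children. If the two heavy edges have the same color, then
$$D(u,v)=D^\circ(u,v)+D(u^+,v^+).$$
By binary search and Claim 1, we skip the whole stretch on which the heavy paths agree. We reach a pair $(u,v)$ whose heavy colors differ, or in which one vertex is a leaf.

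If both vertices are forks, we look up the answer. Otherwise, by symmetry, let $u$ not be a fork. The common words are of three kinds.

- Those beginning with neither heavy color number $D^\circ(u,v)$, which Claim 1 estimates.
- Those beginning with the heavy color of $v$ pass through a light child of $u$. There are at most $W$ of them, and we ignore them.
- Those beginning with the heavy color of $u$, if any, number $D(u^+,v')$ for a light child $v'$ of $v$. We estimate this recursively.

Each round makes at most one recursive call, which descends a light edge in one of the trees. So there are $O(\log n)$ rounds, and the claim follows.

To prove the lemma, superimpose $s$ and $t$ so that $u$ and $v$ coincide, and let $X$ be their intersection. Let $z_s$ and $z_t$ be the highest vertices of $X$ in $s$ and in $t$, respectively. We find them by binary search on the paths from $u$ and $v$ to the roots. The path $\pi$ from $z_s$ to $z_t$ descends in $s$ and ascends in $t$.

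A vertex $z'$ of $X$ is a descendant of $z\in\pi$ in both trees exactly when $z$ is the vertex of $\pi$ nearest to $z'$. Hence
$$|X|+1=\sum_{z\in\pi}D(z,z),$$
where the two arguments are the copies of $z$ in $s$ and in $t$.

Removing the edges that are light in either tree cuts $\pi$ into $O(\log n)$ segments. At an inner vertex $z$ of a segment, the heavy child in each tree is the parent in the other, so $D(z,z)=D^\circ(z,z)$. The inner vertices of a segment thus contribute a sum of the second type in Claim 1. Its ends are handled by Claim 2. The total error is $O(W\log^3n)$. □

### 4.3. Inferring a Nearly Smallest Tree

Let $1\le W\le\mu$ be an integer. Given a placement, join indices $i$ and $j$ if $T_i\cap T_j$ has more than $W$ vertices. Call the placement *$W$-linked* if this graph on the indices is connected and all $k$ trees have a common vertex.

**Lemma 8.** *In $\tilde O(n+\mu^k/W)$ time one can list $O(\mu^k/W)$ tuples $v\in\prod_iV(t_i)$ such that, with high probability, every $W$-linked placement is a translate of $(v_1^{-1}t_1,\dots,v_k^{-1}t_k)$ for a listed $v$.*

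*Proof.* We use a standard decomposition of trees (cf. [6]). Root $t_i$. Repeatedly mark a lowest vertex with more than $W$ remaining descendants, and set these descendants aside. Then mark the root and all lowest common ancestors of marked vertices. This marks $O(\mu/W)$ vertices. Every component of unmarked vertices has at most $W$ vertices. It has one marked neighbor above it and at most one below it, so only $O(\mu/W)$ sets of neighbors occur.

Pack components with equal sets of neighbors into groups of at most $2W$ vertices, so that at most one group for each set has fewer than $W$. A *cell* is a group together with its one or two marked neighbors, called its *gates*. Each marked vertex also forms a cell on its own, and is the gate of that cell. There are $O(\mu/W)$ cells, each of size $O(W)$.

Take a $W$-linked placement with common vertex $z$. Let $Q_i$ be the cell of $z$ in $T_i$, choosing the one-vertex cell if $z$ is marked. If $i$ and $j$ are joined, then $T_i\cap T_j$ contains a vertex marked in $T_i$ or in $T_j$. Let $z_{ij}$ be such a vertex nearest to $z$. It belongs to both $Q_i$ and $Q_j$, and is a gate of at least one. Given the two cells, there are thus $O(W)$ possibilities for the pair of copies of $z_{ij}$ in $t_i$ and $t_j$. This pair determines $g_i^{-1}g_j$.

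We enumerate the cells, a spanning tree on the indices, and such a pair for each of its edges. This gives
$$O\big((\mu/W)^kW^{k-1}\big)=O(\mu^k/W)$$
placements, including all $W$-linked ones up to translation.

It remains to find a common vertex of each enumerated placement. Order the indices so that each $j>1$ has an earlier neighbor $i$ in the spanning tree, and start with any vertex of $T_1$. Given a vertex $z'$ common to $T_1,\dots,T_{j-1}$, replace it by the first vertex of $T_j$ on the path in $T_i$ from $z'$ to $z_{ij}$. This is the vertex of $T_j$ nearest to $z'$, so it lies in every subtree that contains $z'$ and meets $T_j$.

The procedure therefore finds a common vertex if there is one, and by Lemma 6 it takes $\tilde O(1)$ time. We list the copies of this vertex in the $t_i$, and discard the placement if a look-up fails. □

*Proof of Theorem 3 (2).* We run Algorithm 1, where $C$ is a sufficiently large constant.

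```
Input:  strings x_1, ..., x_k and 0 < ε ≤ 1
Output: a tree realizing the strings
Procedure:
  W := floor( εμ / (C log³ n) );
  if W = 0 then return the tree given by Lemma 5 with h = k;
  P0 := the placement given by Lemma 5 with h = k − 1;
  estimate the size of each placement listed by Lemma 8;
  P1 := a listed placement with the least estimate, if there is one;
  return the smaller of the trees given by P0 and P1
```

Algorithm 1: Inferring a nearly smallest tree.

If $W=0$, then $\mu=\tilde O(1/\varepsilon)$, and the exact algorithm meets the time bound. Assume $W\ge1$. The placement of a listed tuple $v$ has size

$$\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|-1}\kappa(v|_I).$$

All terms with $|I|<k$ are tabulated exactly in $O(\mu^{k-1})$ time. For the last term, let $s$ be the component of $(v_1,\dots,v_{k-1})$ in $\Pi_{\{1,\dots,k-1\}}$, regarded as a subtree of $t_1$ through the first coordinate. Then
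$$\kappa(v)=|v_1^{-1}s\cap v_k^{-1}t_k|.$$

If $s$ or $t_k$ has fewer than $W$ vertices, we estimate this term by $0$. Otherwise we use Lemma 7, preprocessing each component once. The components have $O(\mu^{k-1})$ vertices in total, so the preprocessing takes $\tilde O(\mu^k/W)$ time. The whole algorithm takes $\tilde O(n+\mu^k/W)=\tilde O(n^{k-1}/\varepsilon)$ time.

Consider an optimal placement. If it is $W$-linked, then $P_1$ has size at most $opt(R)+O(W\log^3n)$. If its trees have no common vertex, then $P_0$ is optimal.

In the remaining case, the indices split into two nonempty sets such that trees from different sets share at most $W$ vertices. Translate the trees of one set together, far from the others. This adds at most $k^2W$ edges and leaves no vertex common to all trees. Hence $P_0$ has size at most $opt(R)+k^2W$.

In every case the excess is at most $\varepsilon\mu\le\varepsilon\cdot opt(R)$ when $C$ is large enough. □

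## 5. Toward Further Bounds

Three questions remain. First, our lower bound for a constant ratio $1+\varepsilon$ needs Gap-SETH. With SETH alone, the proof reaches only $\varepsilon=\Theta(1/\log n)$. Second, we do not know whether Theorem 3 (2) holds for deterministic algorithms. Third, the walks in our hard instances turn back at every tooth, whereas those in the NP-completeness proof for trees in [11] never turn back. We have not determined the exponent for $k$ partial walks of that restricted kind.
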